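\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=1.15in]{geometry}
\usepackage[many]{tcolorbox}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newtcolorbox{protocol}{colback=black!6,colframe=white,boxrule=0pt,sharp corners,breakable}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Statistical Contracts with Hidden Independent Trials:\\ Sums of E-Values Are Nearly Complete}
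\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study statistical contracts in which an agent can privately run any number of i.i.d.\ trials at a known cost per trial, stop adaptively, and disclose any subset of the results. Deterring null agents is then a constraint on an optimal stopping problem, and no longer a bound on a single expectation. We show that e-values nevertheless nearly suffice. Call a contract a \emph{wrapper contract} if it pays a fixed prize once a weighted sum of e-values, taken over subsets of the disclosed results, is large against every null distribution. For every null-deterring contract with payments in $[0,B]$, we construct a null-deterring wrapper contract with prize $O(\varepsilon^{-4}B)$ that preserves a $1-\varepsilon$ fraction of the agent's best return on investment. With prize $B$, it can preserve a $1/137$ fraction. Both guarantees hold simultaneously for every data distribution and every prior belief, with constants that do not depend on the sample space or the null hypothesis. For finite models with a simple null, it follows that linear programs determine the best return a principal can guarantee to non-null agents, up to absolute constants.

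We also treat a known pool of independent agents who may collude over entry after seeing their data. For convex losses, the half-sample average of every mechanism that controls risk in this setting lies in a continuous-closure built from such sums.
\end{abstract}

\section{Introduction}

We consider a principal who pays for statistical evidence but cannot see how much evidence was produced. The results she is shown are authentic. The agent who shows them, however, may have generated many more and discarded the disappointing ones. Two examples illustrate the problem.

\begin{example}\label{ex:drug}
A sponsor asks an investor to fund a compound and presents three assays, all pointing to the same biological target. The target was not named in advance, and the investor does not know whether three assays were run or three hundred.
\end{example}

\begin{example}\label{ex:platform}
A platform lets a known list of teams run experiments and then apply for traffic. Teams apply after seeing their results, and they may compare notes first. The platform would like to pool evidence across the applicants.
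\end{example}

When all data are disclosed, statistical contract theory has a simple foundation. A contract denies null agents an expected profit exactly when its payment, divided by the cost of the trial, is an e-value~\cite{bates22}. The designer therefore loses nothing by working with e-values. Chugg, Jordan, and Ramdas~\cite{cjr} build a multi-agent theory on this fact, and identify selective entry as a point where it runs into difficulty. Their \emph{ex-post wrapper}, which scores a missing report as zero, retains risk control. But it needs the whole eligible pool to be known, it can be conservative, and it does not in general deter null agents who see their data before paying.

This raises a basic question: \emph{once agents can select what to show, does a principal still lose nothing by working with e-values?} There is reason for doubt. Validity under selection concerns the expected \emph{maximum} over everything the agent could have shown. The natural certificate based on e-values bounds that maximum by a \emph{sum}. This is a union bound over exponentially many overlapping subsets, and a contract calibrated to the actual maximum might be expected to do far better.

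We show that, for independent trials, it cannot. We charge the agent for every trial, disclosed or not, which makes deterrence possible. We then prove that union bounds screen agents nearly as well as arbitrary contracts.

\paragraph{Contributions.}
Section~\ref{sec:model} defines contracts with hidden trials and the \emph{return} that such a contract offers an agent. Our results are as follows.
\begin{enumerate}
\item Section~\ref{sec:hidden} introduces wrapper contracts, which deter null agents without any bound on the number of hidden trials. Our main result, Theorem~\ref{thm:main}, concerns i.i.d.\ trials of known cost and contracts with bounded payments. It shows that one wrapper contract can nearly match any given null-deterring contract for all agents at once. It retains a $1-\varepsilon$ fraction of every return if the prize may exceed the original budget by a factor $O(\varepsilon^{-4})$, and a $1/137$ fraction if it may not.
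\item Section~\ref{sec:optimal} draws consequences for design. For a simple null, finitely many alternatives, and a finite sample space, we determine the best guaranteed return over \emph{all} contracts up to absolute constants. We also show that e-values of boundedly many results at a time do not suffice.
\item Section~\ref{sec:pool} treats a known pool of independent agents. After half-sampling, every e-value that survives selective entry is dominated by a sum of ordinary e-values. We deduce a representation of risk-controlling mechanisms and, for finite models, information-theoretic bounds on the attainable evidence. The fraction one half cannot be raised above $1-1/e$.
\end{enumerate}

The proofs use a recent inequality for random subsets due to Fang and Wang~\cite{fw} (see also~\cite{li,pt}). That inequality concerns one monotone event under a product measure, and Section~\ref{sec:pool} is a fairly direct extension of it. Theorem~\ref{thm:main} needs more, because a contract can pay at many scales and the agent stops adaptively. The new ingredient is a \emph{replay lemma}, which compresses an arbitrary contract into a single monotone event that works for all agents.

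\paragraph{Setting and preliminaries.}
Results take values in a standard Borel space $\calX$. The null distributions form an arbitrary nonempty class $\calP$. An e-value for a law is a nonnegative statistic with mean at most one under that law.

A \emph{dossier} is a finite unordered list $s$ of results, with repetitions allowed. We write $s+t$ for concatenation, and $t\subseteq s$ ranges over all $2^{|s|}$ subsets of positions. A function of dossiers is \emph{monotone} if adding results never decreases it, and a family of dossiers is monotone if its indicator is. The random dossier $s^\delta$ keeps each entry of $s$ independently with probability $\delta$. We write $X_{1:k}$ for $k$ i.i.d.\ draws, and $\Pi_{n,P}$ for a dossier of $\mathrm{Poisson}(n)$ many i.i.d.\ draws from $P$. As in~\cite{cjr}, suprema and infima over nulls and levels are assumed to be measurable.

\section{Related Work}

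\paragraph{Statistical contract theory.}
Tetenov~\cite{tetenov} tied significance levels to the cost of trials, and Bates et al.~\cite{bates22} characterized null-deterring contracts by e-values. Chugg, Ghosh, and Ramdas~\cite{cgr} give a characterization by e-processes when the agent may stop early but the principal sees every observation. In our model the agent may also delete observations. Our starting point is the discussion of selective entry in~\cite[Appendix~B.4]{cjr}.

\paragraph{Selective disclosure.}
The file-drawer problem was named by Rosenthal~\cite{rosenthal}, whose fail-safe number asks how many unseen null studies would explain away a finding. The parameter $\gamma$ below plays a similar role. Economists have studied private experimentation and sample selection in games between a sender and a Bayesian receiver~\cite{fs,dos,herresthal,dfp}. We give the principal no prior and compare contracts for all types of agent at once.

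\paragraph{Thresholds and union bounds.}
The Kahn--Kalai conjecture~\cite{kk}, proved in~\cite{pp} after its fractional form~\cite{fknp}, says that union bounds locate the threshold of a monotone event up to a logarithmic factor. Talagrand~\cite{talagrand} conjectured several variants without the logarithm. Following Li~\cite{li}, Fang and Wang~\cite{fw} proved the variant in which the logarithm is exchanged for random thinning, and Park and Talagrand~\cite{pt} presented a short proof of a stronger statement. This is the closest mathematical work to ours. Lemma~\ref{lem:thin} restates the inequality behind~\cite[Proposition~3.3]{fw}, with the argument of~\cite{pt}, and we claim no credit for it.

\paragraph{E-values, subsampling, and optimal stopping.}
Vovk and Wang~\cite{vw} merge independent e-values by U-statistics, which are special cases of our sums. The continuous-closure of~\cite{cjr} extends the e-closure principle~\cite{xu}, whose necessity argument we follow in Corollary~\ref{cor:closure}. Averaging over half-samples is familiar from stability selection~\cite{mb}, and subsampling has been used to weaken adaptive adversaries~\cite{blanc}. Our notion of return is a Gittins index~\cite{gittins}, and Lemma~\ref{lem:potential} is its standard description as a fair charge~\cite{weber}.

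\section{Statistical Contracts with Hidden Trials}\label{sec:model}

The interaction in Example~\ref{ex:drug} is formalized as follows.

\begin{protocol}
\textbf{Statistical contract with hidden trials}
\begin{enumerate}[nosep,topsep=0.1cm]
\item The principal announces a measurable payment rule $A$ from dossiers to $[0,B]$, where $0<B<\infty$ and $A(\emptyset)=0$.
\item An agent with distribution $Q$ privately observes i.i.d.\ results $X_1,X_2,\dots\sim Q$ at a known cost $c>0$ each, and stops at a time $\tau$ of their choosing.
\item The agent discloses any $t\subseteq X_{1:\tau}$ and receives $A(t)$.
\end{enumerate}
\end{protocol}

The agent will disclose a most profitable subset. We therefore replace $A(s)$ by $\max_{t\subseteq s}A(t)$ and assume from now on that $A$ is monotone. Menus add nothing in this model: an agent can experiment before choosing, so a menu acts as the pointwise supremum of its items. A single payment rule must serve every alternative.

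\paragraph{Returns.}
An agent need not know $Q$. A \emph{belief} is any probability measure $\mu$ over distributions on $\calX$, and $\E_\mu$ averages over $Q\sim\mu$ and the trials. The \emph{return} offered by $A$ is
\begin{equation}\label{eq:return}
r_A(\mu)=\sup_\tau\frac{\E_\mu[A(X_{1:\tau})]}{c\,\E_\mu[\tau]},
\end{equation}
where $\tau$ ranges over possibly randomized stopping times with $0<\E_\mu[\tau]<\infty$. We write $r_A(Q)$ when $\mu$ is a point mass. A risk-neutral agent can profit exactly when $r_A(\mu)>1$, so $r_A$ determines who participates. Note that $r_A\le B/c$.

\paragraph{Null deterrence.}
For $\Delta>0$, we call $A$ \emph{$\Delta$-deterring} if
\begin{equation}\tag{ND}
r_A(P)\le\Delta\qquad\text{for every }P\in\calP.
\end{equation}
The case $\Delta=1$ is null deterrence. Smaller values control the share of resources going to null agents, by an argument in the spirit of~\cite{bates23}. Suppose that any number of agents experiment separately under such contracts and together do not lose money in expectation. The expected payment to null agents is at most $\Delta$ times their expected spending, and hence at most $\Delta$ times the expected total payment. This ratio-of-expectations bound requires no knowledge of the pool.

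\section{Wrapper Contracts Are Nearly Complete}\label{sec:hidden}

\subsection{The contract and the main theorem}

For $\gamma>0$, a \emph{$\gamma$-wrapper} for $P$ is a statistic
\begin{equation}\label{eq:wrapper}
W(s)=\sum_{t\subseteq s}g(t),\qquad\text{where } g\ge0\text{ and }\sum_{k\ge0}\frac{\gamma^k}{k!}\,\E_P[g(X_{1:k})]\le1 .
\end{equation}
Thus each set $t$ of $k$ results contributes $g(t)=w_kE_k(t)\,k!/\gamma^k$, where $E_k$ is an ordinary e-value for $P^k$ and $\sum_kw_k\le1$. The divisor $\gamma^k/k!$ is a Bonferroni correction for choosing $k$ results out of about $\gamma$. Subsets involving an undisclosed result contribute zero, as in the ex-post wrapper of~\cite{cjr}.

\begin{protocol}
\textbf{Wrapper contract at level $\Delta$}
\begin{enumerate}[nosep,topsep=0.1cm]
\item Fix $\gamma>0$, $\alpha\in(0,1)$, and a $\gamma$-wrapper $W_P$ for each $P\in\calP$.
\item Fix a prize $0<B'\le(1-\alpha)\Delta c\gamma$.
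\item Pay $B'$ if the disclosed dossier satisfies $\inf_{P\in\calP}W_P(s)\ge1/\alpha$. Otherwise pay nothing.
\end{enumerate}
\end{protocol}

The number $\gamma$ is a design parameter. The agent remains free to run more than $\gamma$ trials.

\begin{proposition}\label{prop:valid}
Every wrapper contract at level $\Delta$ is $\Delta$-deterring.
\end{proposition}

\begin{proof}
Consider any monotone contract $A'$ with values in $\{0,B'\}$, and let $\sigma$ be the first time at which it pays. Suppose that under $Q$ a strategy $\tau$ wins with probability $q>0$. Repeating it on fresh trials until it wins takes $\E_Q[\tau]/q$ trials on average, and by monotonicity it takes at least $\sigma$ trials. Hence
\begin{equation}\label{eq:restart}
r_{A'}(Q)\le\frac{B'}{c\,\E_Q[\sigma]}.
\end{equation}
Now fix $P\in\calP$ and take $A'=B'\ind{W_P\ge1/\alpha}$, which pays at least as much as the wrapper contract. For integers $0\le j\le\gamma$ we have $\binom jk\le\gamma^k/k!$, so $\E_P[W_P(X_{1:j})]\le1$. Markov's inequality gives $\PP_P(\sigma>j)\ge1-\alpha$. Summing over $j$ gives $\E_P[\sigma]\ge(1-\alpha)\gamma$, and~\eqref{eq:restart} completes the proof.
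\end{proof}

Our main result is an approximate converse.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $A$ be any $\Delta$-deterring contract with payments in $[0,B]$.
\begin{enumerate}[nosep,topsep=0.1cm]
\item For every $\varepsilon\in(0,1)$, there is a wrapper contract $A'$ at level $\Delta$, with prize at most $2(11/\varepsilon)^4B$, such that
\[
r_{A'}(\mu)\ge(1-\varepsilon)\,r_A(\mu)\qquad\text{for every belief }\mu.
\]
\item There is a wrapper contract $A'$ at level $\Delta$, with prize $B$, such that
\[
r_{A'}(\mu)\ge r_A(\mu)/137\qquad\text{for every belief }\mu.
\]
\end{enumerate}
\end{theorem}

The order of the quantifiers matters: $A'$ is chosen before $\mu$. In part~1, every agent whose return under $A$ exceeds $1/(1-\varepsilon)$ can still profit under $A'$, and null agents are deterred to the same degree. No constant depends on $\calX$, on $\calP$, or on the number of trials that the budget could pay for. We have not tried to optimize the constants.

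\begin{remark}[Competing agents]
Consider a mechanism that divides a budget $B$ among several agents and pays nothing to those who disclose nothing. Fix the other agents' strategies, and suppose that their reports are unobserved by agent $i$ and independent of that agent's distribution and trials. The expected allocation to agent $i$, as a function of their own dossier, is then a contract in our sense. If it is $\Delta$-deterring, Theorem~\ref{thm:main} shows that a stand-alone wrapper contract nearly matches its returns. The stand-alone contracts of different agents need not respect a common budget.
\end{remark}

\subsection{From monotone events to wrappers}

We begin the proof with the thinning inequality of~\cite{fw,pt}, in a form that does not refer to a null distribution.

\begin{lemma}[\cite{fw,pt}]\label{lem:thin}
Let $I$ be a finite set and let $\calU$ be a family of subsets of $I$ that is closed under taking supersets. Suppose that $f:2^I\to\mathbb R$ satisfies $\sum_{T\subseteq U}f(T)=1$ for every $U\in\calU$. If $J$ contains each element of $I$ independently with probability $\delta\in(0,1)$, then
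\[
\PP(J\in\calU)\le\sum_{T\subseteq I}\Big(\frac{\delta}{1-\delta}\Big)^{|T|}f(T)^2 .
\]
\end{lemma}

\begin{proof}
Put $K=\delta/(1-\delta)$ and $F(z)=\sum_Tf(T)\prod_{i\in T}z_i$. Let $Z_i=1$ for $i\in J$ and $Z_i=-K$ otherwise. The $Z_i$ are independent with mean zero and variance $K$, so $\E[F(Z)^2]$ equals the right-hand side. If $J\in\calU$, fixing $z_i=1$ for $i\in J$ leaves a multilinear polynomial that equals one at every $0$--$1$ point. That polynomial is identically one, so $F(Z)=1$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $\calF$ be a measurable monotone family of dossiers with $\PP(\Pi_{n,P}\in\calF)\le\beta$, where $n,\beta>0$. Let $\delta\in(0,1)$ and $\gamma=n(1-\delta)/\delta$. Then there is a $\gamma$-wrapper $W$ for $P$ such that $W(s)\ge\PP(s^\delta\in\calF)/\beta$ for every dossier $s$.
\end{lemma}

\begin{proof}
Define $h(t)=\PP(\Pi_{n,P}+t\in\calF)$ and $f(t)=\sum_{u\subseteq t}(-1)^{|t|-|u|}h(u)$. The Fock space isometry~\cite[Theorem~1.1]{lp} states that, for a Poisson process $\Pi$ with intensity $\lambda$ and a square-integrable function $F(\Pi)$,
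\[
\E[F(\Pi)^2]=\sum_{k\ge0}\frac1{k!}\int\big(\E[D_{x_1}\cdots D_{x_k}F(\Pi)]\big)^2\,d\lambda^k(x),
\]
where $D_xF(s)=F(s+x)-F(s)$. Taking $F$ to be the indicator of $\calF$ and $\lambda=nP$ gives
\[
\sum_{k\ge0}\frac{n^k}{k!}\,\E_P[f(X_{1:k})^2]\le\beta .
\]
Hence $g(t)=(n/\gamma)^{|t|}f(t)^2/\beta$ satisfies~\eqref{eq:wrapper}. By M\"obius inversion, $\sum_{t\subseteq u}f(t)=h(u)$, which equals one for $u\in\calF$. Since $n/\gamma=\delta/(1-\delta)$, the claim follows from Lemma~\ref{lem:thin} applied to the positions of $s$.
\end{proof}

\subsection{From contracts to monotone events}

Fix a $\Delta$-deterring contract $A$. Because $r_A\le B/c$, we may replace $\Delta$ by $\min\{\Delta,B/c\}$; a wrapper contract at the smaller level is also one at the original level. For the rest of this section we measure money in units of $\Delta c$. Writing $\rho(Q)=c\,r_A(Q)$ for the best payment per trial, we then have
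\[
\Delta c=1,\qquad \rho(P)\le1\ \text{ for }P\in\calP,\qquad \rho(Q)\le B\ \text{ for all }Q.
\]

The idea is to judge a large dossier by how much could be earned from it if the original contract were offered repeatedly.

\begin{protocol}
\textbf{Replay game on a dossier $s$}
\begin{enumerate}[nosep,topsep=0.1cm]
\item Each entry of $s$ gets an independent $\mathrm{Exp}(1)$ arrival time. Entries arriving by time $1$ are added, in order, to an initially empty \emph{hand}.
\item After each arrival the player may \emph{cash} the hand $h$, receiving $A(h)$ and emptying the hand.
\item A policy makes these decisions from the ordered list of positions that have arrived. The \emph{replay value} $\Phi(s)$ is the largest expected total payment over all policies.
\end{enumerate}
\end{protocol}

Each entry arrives in time with probability $p=1-1/e$. There are finitely many policies for each size of dossier, so $\Phi$ is measurable. It is also monotone: on $s+x$, the player can follow a policy for $s$ while disregarding the arrival of $x$, and this can only enlarge the hands that are cashed.

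The best policy depends on all of $s$. This lets $\Phi$ adapt to every alternative without naming one, but it also gives a null agent knowledge of the future. Part~1 of the next lemma shows that this knowledge is worth little, since the \emph{order} of the results remains random.

\begin{lemma}[Replay lemma]\label{lem:replay}
\leavevmode
\begin{enumerate}[nosep,topsep=0.1cm]
\item For every $P\in\calP$, $n>0$, and $\eta\in(0,1]$,
\[
\E\big[\big(\Phi(\Pi_{n,P})-(1+\eta)pn\big)_+\big]\le B/\eta .
\]
\item Let $Q$ be any distribution, $M\ge1$ an integer, $\delta\in(0,1)$, and $u=p\delta M\rho(Q)$. For every $z<u-B$,
\[
\PP_Q\big(\Phi((X_{1:M})^\delta)<z\big)\le\frac{2Bu}{(u-B-z)^2}.
\]
\end{enumerate}
\end{lemma}

Both parts use the following fact from optimal stopping, proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:potential}
For every distribution $Q$, there is a measurable monotone function $V_Q$ with $A\le V_Q\le B$ and $V_Q(\emptyset)=0$ such that
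\begin{equation}\label{eq:drift}
\E_Q[V_Q(s+X)]-V_Q(s)\le\rho(Q)\qquad\text{for every }s.
\end{equation}
Equality holds if $s=\emptyset$ or $V_Q(s)>A(s)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
\emph{Part 1.} Write $V=V_P$ and $\Pi=\Pi_{n,P}$. Condition on $\Pi$ and fix an optimal policy. Since $A\le V$, $V(\emptyset)=0$, and $V$ is monotone, the total payment is at most the sum of the increments $V(h+x)-V(h)$ over all arrivals $x$, where $h$ is the hand just before $x$ arrives.

Let $h_\theta$ be the hand at time $\theta$, and let $F_\theta$ be the counting measure of the entries whose arrival times exceed $\theta$. Each such entry arrives at rate one. Therefore
\begin{equation}\label{eq:compensator}
\Phi(\Pi)\le\E\bigg[\int_0^1\sum_{x\in F_\theta}\big(V(h_\theta+x)-V(h_\theta)\big)\,d\theta\ \bigg|\ \Pi\bigg].
\end{equation}

We now bound the integrand without reference to the policy. Whatever the policy, $h_\theta$ is a suffix, possibly empty, of the list of arrivals up to time $\theta$. For such a suffix $h$ and a level $v\in[0,B]$, put $G_{h,v}=\{x\in\calX:V(h+x)>v\}$. With $\lambda_\theta=ne^{-\theta}P$, define
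\[
Y_{\theta,v}=\max_h\big(F_\theta(G_{h,v})-(1+\eta)\lambda_\theta(G_{h,v})\big)_+ ,
\]
where the maximum is over all suffixes. For each of them,
\begin{align}
\sum_{x\in F_\theta}\big(V(h+x)-V(h)\big)
&=\int_{V(h)}^BF_\theta(G_{h,v})\,dv\notag\\
&\le(1+\eta)ne^{-\theta}\,\E_P[V(h+X)-V(h)]+\int_0^BY_{\theta,v}\,dv\notag\\
&\le(1+\eta)ne^{-\theta}+\int_0^BY_{\theta,v}\,dv,\label{eq:layers}
\end{align}
where the last step uses~\eqref{eq:drift} and $\rho(P)\le1$.

It remains to bound $\E[Y_{\theta,v}]$ under the joint law of $\Pi$ and the arrival times. By the marking theorem, $F_\theta$ is a Poisson process with intensity $\lambda_\theta$, independent of the arrivals up to time $\theta$. Condition on those arrivals. The suffixes are nested and $V$ is monotone, so for fixed $v$ the sets $G_{h,v}$ form a finite increasing chain. Along this chain,
\[
\exp\big\{\eta F_\theta(G_{h,v})-(e^\eta-1)\lambda_\theta(G_{h,v})\big\}
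\]
is a nonnegative martingale with mean one. As $e^\eta-1\le\eta(1+\eta)$ for $\eta\in(0,1]$, Ville's inequality gives $\PP(Y_{\theta,v}>y)\le e^{-\eta y}$ for $y>0$. Hence $\E[Y_{\theta,v}]\le1/\eta$. Substituting~\eqref{eq:layers} into~\eqref{eq:compensator} and using $\int_0^1e^{-\theta}d\theta=p$ proves part~1.

\emph{Part 2.} Write $V=V_Q$, $\rho=\rho(Q)$, and $s=(X_{1:M})^\delta$. The arriving results are distributed as the first $L$ terms of an i.i.d.\ sequence from $Q$, where $L\sim\mathrm{Binomial}(M,p\delta)$ is independent of the sequence.

Use the policy that cashes $h$ exactly when $V(h)=A(h)$. Let $\Xi_j$ be the amount cashed plus $V$ of the current hand, after $j$ arrivals. Cashing does not change this quantity. Before each arrival the hand is either empty or satisfies $V(h)>A(h)$. By Lemma~\ref{lem:potential}, the increments of $\Xi$ lie in $[0,B]$ and have conditional mean exactly $\rho$. Their conditional variance is therefore at most $B\rho$, and
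\[
\E[\Xi_L]=u,\qquad \operatorname{Var}(\Xi_L)\le B\rho\,\E[L]+\rho^2\operatorname{Var}(L)\le2Bu .
\]
The policy cashes at least $\Xi_L-B$, so $\Phi(s)\ge\E[\Xi_L\mid s]-B$. The variable $\E[\Xi_L\mid s]$ has mean $u$ and variance at most $2Bu$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $n,z,D>0$, $\delta\in(0,1)$, and $\beta\in(0,1/2)$ satisfy the following two conditions.
\begin{enumerate}[label=(\roman*),nosep,topsep=0.1cm]
\item $\PP(\Phi(\Pi_{n,P})\ge z)\le\beta$ for every $P\in\calP$.
\item For every $Q$ with $\rho(Q)>0$, some positive integer $M\le D/\rho(Q)$ satisfies $\PP_Q(\Phi((X_{1:M})^\delta)<z)\le\beta$.
\end{enumerate}
We first build a contract from any such parameters, and then give two choices of them.

\paragraph{The contract.}
Apply Lemma~\ref{lem:poisson} to the monotone family $\calF=\{\Phi\ge z\}$, once for each $P\in\calP$. This gives $\gamma$-wrappers $W_P$ with $\gamma=n(1-\delta)/\delta$ and
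\[
\inf_{P\in\calP}W_P(s)\ge\pi(s)/\beta,\qquad\text{where }\pi(s)=\PP(s^\delta\in\calF).
\]
Here we use that $\calF$ does not depend on $P$. Let $A'$ be the wrapper contract with $\alpha=2\beta$ and prize $B'=(1-2\beta)\gamma$. It pays whenever $\pi(s)\ge1/2$.

\paragraph{Agents who know their distribution.}
Let $\rho(Q)>0$. By (ii) and Markov's inequality, a block of $M$ trials has $\pi\ge1/2$ with probability at least $1-2\beta$. Running independent blocks until this happens wins the prize. The expected number of trials is at most
\begin{equation}\label{eq:time}
\frac{D}{(1-2\beta)\rho(Q)}.
\end{equation}
Since $\pi$ is monotone, the same bound holds for the rule that stops as soon as $\pi\ge1/2$, and this rule does not depend on $Q$.

\paragraph{Arbitrary beliefs.}
Fix $\mu$ and a strategy $\tau$ as in~\eqref{eq:return}. Put $a_Q=\E_Q[A(X_{1:\tau})]$ and $t_Q=\E_Q[\tau]$, so that $a_Q\le\rho(Q)t_Q$ for $\mu$-almost every $Q$. Under $A'$, let the agent first run $\tau$ as a pilot. With probability $A(X_{1:\tau})/B$, they then run fresh trials until these satisfy $\pi\ge1/2$; otherwise they quit. If $\rho(Q)=0$, the second stage is almost surely not entered.

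Given $Q$, this strategy earns at least $B'a_Q/B$ in expectation. By~\eqref{eq:time}, its expected number of trials is at most $t_Q\{1+D/((1-2\beta)B)\}$. Integrating both bounds over $\mu$ and taking the supremum over $\tau$ gives
\begin{equation}\label{eq:ratio}
r_{A'}(\mu)\ge\frac{B'}{B+D/(1-2\beta)}\;r_A(\mu).
\end{equation}

\paragraph{Parameters for part 1.}
Let $\eta=\varepsilon/11$ and take
\[
\delta=\beta=\eta,\qquad n=\frac{B}{p\eta^3},\qquad z=(1+2\eta)pn,\qquad D=\frac{(1+5\eta)n}{\eta}.
\]
Part~1 of Lemma~\ref{lem:replay} and Markov's inequality bound the probability in (i) by $B/(\eta^2pn)=\eta$. For (ii), take $M=\lceil(1+4\eta)n/(\eta\rho(Q))\rceil$. This is at most $D/\rho(Q)$ because $\rho(Q)\le B\le n$. In part~2 of the lemma we then have $(1+4\eta)pn\le u\le\frac32pn$, and
\[
u-B-z\ge(2\eta-\eta^3)pn\ge\sqrt3\,\eta pn.
\]
The probability in (ii) is thus also at most $B/(\eta^2pn)=\eta$.

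The prize is $B'=(1-2\eta)(1-\eta)n/\eta\le2B/\eta^4$. Since $B+D\le(1+6\eta)n/\eta$, the factor in~\eqref{eq:ratio} is at least
\[
\frac{(1-2\eta)^2(1-\eta)}{1+6\eta}\ge1-11\eta=1-\varepsilon .
\]

\paragraph{Parameters for part 2.}
Take $\delta=1/2$, $\beta=1/4$, $n=2B$, $z=7B$, and $D=68B$. Since $2pn\le3B$, part~1 of Lemma~\ref{lem:replay} with $\eta=1$ gives (i). For (ii), take $M=\lceil67B/\rho(Q)\rceil\le D/\rho(Q)$. Then $u\ge21B$, so
\[
\frac{2Bu}{(u-8B)^2}\le\frac{42}{169}<\frac14.
\]
Here $\gamma=2B$, $\alpha=1/2$, and $B'=B$. The factor in~\eqref{eq:ratio} is $1/137$. \qed

\section{Consequences for Contract Design}\label{sec:optimal}

\subsection{The best guaranteed return}

Theorem~\ref{thm:main} turns limits on wrappers, which follow from first-moment calculations, into limits on all contracts. Suppose that $\calX$ is finite, $\calP=\{P\}$, the set $\calQ$ of alternatives is finite, and $\Delta\le B/c$. The best return that can be promised to every non-null agent is
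\[
\mathrm{OPT}=\sup_A\,\min_{Q\in\calQ}r_A(Q),
\]
where $A$ ranges over all $\Delta$-deterring contracts with payments in $[0,B]$.

Put $\gamma=2B/(\Delta c)$. For $x\in\calX^n$ and a pattern $y\in\calX^k$, let $\#_y(x)$ count the sequences of distinct indices $(i_1,\dots,i_k)$ with $(x_{i_1},\dots,x_{i_k})=y$. Call $n\ge1$ \emph{inconspicuous} if there are a prior $\mu$ on $\calQ$ and a measure $0\le\nu\le\sum_Q\mu(Q)Q^n$ of mass at least $3/4$ such that
\begin{equation}\label{eq:lp}
\int\#_y\,d\nu\le\gamma^kP^k(y)\qquad\text{for all }1\le k\le n\text{ and }y\in\calX^k.
\end{equation}
In words, after discarding at most a quarter of the probability, no pattern is more frequent among $n$ non-null results than in a null sample of mean size $\gamma$. For each $n$ this is a linear feasibility problem in $(\mu,\nu)$. Let $n^*$ be the least $n\ge1$ that is not inconspicuous. It is finite, since the constraints with $k=1$ force $3n/4\le\gamma$.

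\begin{corollary}\label{cor:opt}
Under these assumptions,
\[
\frac1{56}\cdot\frac{B}{c\,n^*}\le\mathrm{OPT}\le548\cdot\frac{B}{c\,n^*}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:proofs}. Neither stopping rules nor disclosure strategies appear in the definition of $n^*$. The linear programs can be exponentially large, so the corollary is a characterization and does not give an efficient algorithm.

\subsection{Wrappers of bounded order do not suffice}

A wrapper has \emph{order} at most $k$ if $g(t)=0$ whenever $|t|>k$. Sums of individual e-values have order one. To see why higher orders are needed, consider a stylized form of Example~\ref{ex:drug} in which each assay names one of $d$ targets. A null compound names them at random, while a real one always names the same target.

\begin{proposition}\label{prop:order}
Let the only null be the uniform law $P$ on $\{1,\dots,d\}$, let $Q_x$ be the point mass at $x$, and let $k\ge1$. Every wrapper contract $A$ at level $\Delta$ of order at most $k$, whatever its prize, satisfies
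\[
\min_xr_A(Q_x)\le\Delta d^{1-1/k}.
\]
Some wrapper contract at level $\Delta$ of order $k+1$ satisfies $\min_xr_A(Q_x)\ge\Delta d^{1-1/(k+1)}/8$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. The ratio of the two bounds is unbounded as $d\to\infty$, so Theorem~\ref{thm:main} fails under any fixed bound on the order.

\section{Selective Entry from a Known Pool}\label{sec:pool}

We now turn to Example~\ref{ex:platform}, which is the ex-post contract of~\cite{cjr}. There are $m$ eligible agents with data $X=(X_1,\dots,X_m)$. We assume that the $X_i$ are independent, though not necessarily identically distributed. An \emph{entry rule} is any measurable choice of a set $S=S(X)\subseteq[m]$, so the agents may collude. The principal sees only the \emph{report} $X_S=(i,X_i)_{i\in S}$.

\subsection{E-values and the continuous-closure}

Fix a product law $R$. A nonnegative function $\varphi$ of reports is a \emph{selection-proof e-value} if $\E_R[\varphi(X_S)]\le1$ for every entry rule, or equivalently if $\E_R[\max_S\varphi(X_S)]\le1$. In this setting, a \emph{wrapper} for $R$ is a statistic
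\begin{equation}\label{eq:poolwrapper}
W(x_S)=\sum_{T\subseteq S}g_T(x_T),\qquad\text{where } g_T\in[0,\infty]\text{ and }\sum_{T\subseteq[m]}\E_R[g_T(X_T)]\le1.
\end{equation}
Every wrapper is selection-proof, because it is largest when everyone enters. The cost-weighted e-values in the ex-post wrapper of~\cite{cjr} use only singletons $T$.

\begin{theorem}\label{thm:pool}
For every selection-proof e-value $\varphi$ for a product law $R$, there is a wrapper $W$ for $R$ such that
\[
W(x_S)\ge2^{-|S|}\sum_{U\subseteq S}\varphi(x_U)\qquad\text{for every report }x_S.
\]
\end{theorem}

\begin{proof}
For $v\ge0$, let $F_v(x)=\ind{\max_{U\subseteq[m]}\varphi(x_U)>v}$. Let $h_v(x_U)$ be the integral of $F_v$ over the coordinates outside $U$, and put
\[
f_{v,T}(x_T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}h_v(x_U),\qquad g_T=\int_0^\infty f_{v,T}^2\,dv .
\]
The $f_{v,T}$ are the orthogonal components of the Hoeffding decomposition of $F_v$. Thus $\sum_T\E_R[f_{v,T}^2]=\E_R[F_v]$, and integrating over $v$ gives $\sum_T\E_R[g_T]=\E_R[\max_U\varphi(X_U)]\le1$.

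Fix a report $x_S$, and let $\calU_v$ consist of those $U\subseteq S$ that contain a set $U'$ with $\varphi(x_{U'})>v$. For $U\in\calU_v$ we have $\sum_{T\subseteq U}f_{v,T}(x_T)=h_v(x_U)=1$. If $J$ is a uniformly random subset of $S$, Lemma~\ref{lem:thin} with $\delta=1/2$ gives
\[
\PP(\varphi(x_J)>v)\le\PP(J\in\calU_v)\le\sum_{T\subseteq S}f_{v,T}(x_T)^2.
\]
Integrating over $v$ proves the theorem.
\end{proof}

The theorem passes to allocation mechanisms. For each possible null set $N\subseteq[m]$, let $\mathfrak P_N$ be any nonempty family of product laws, and let $\ell_N\ge0$ be a loss on allocations. A mechanism $\calM_\Delta$ maps reports to allocations in $\{a\in\mathbb R_{\ge0}^m:\|a\|_1\le B\}$. Call the family $(\calM_\Delta)_{\Delta>0}$ \emph{safe} if its post-hoc risk satisfies
\[
\E_R\Big[\sup_{\Delta>0}\ell_N(\calM_\Delta(X_S))/\Delta\Big]\le1
\]
for every $N$, every $R\in\mathfrak P_N$, and every entry rule. A \emph{wrapper e-collection} consists of statistics $E_N=\inf_{R\in\mathfrak P_N}W_{N,R}$, where each $W_{N,R}$ is a wrapper for $R$. Its \emph{continuous-closure} at level $\Delta$ is the set of allocations with $\ell_N(a)\le\Delta E_N$ for all $N$.

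\begin{corollary}\label{cor:closure}
Any family of mechanisms selecting from the continuous-closure of a wrapper e-collection is safe. Conversely, for every safe family there is a wrapper e-collection such that, for all $N$, $\Delta$, and $x_S$,
\begin{equation}\label{eq:closure}
2^{-|S|}\sum_{U\subseteq S}\ell_N(\calM_\Delta(x_U))\le\Delta E_N(x_S).
\end{equation}
If each $\ell_N$ is convex, the half-sample average $2^{-|S|}\sum_{U\subseteq S}\calM_\Delta(x_U)$ therefore lies in the continuous-closure at level $\Delta$.
\end{corollary}

\begin{proof}
For the first claim, the supremum defining the post-hoc risk is at most $W_{N,R}(X_{[m]})$. For the second, $\varphi_N=\sup_\Delta\ell_N(\calM_\Delta)/\Delta$ is a selection-proof e-value for each $R\in\mathfrak P_N$. Apply Theorem~\ref{thm:pool} and take the infimum over $R$. The last claim follows from Jensen's inequality.
\end{proof}

The closure in~\cite{cjr} also imposes individual caps $a_i\le c_iE_i(x_i)$ on entrants and pays nothing to the others. The half-sample average inherits these properties whenever $\calM_\Delta$ has them.

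The null allocation proportion $\sum_{i\in N}a_i/\|a\|_1$ is not convex, but~\eqref{eq:closure} still applies. Average the share vectors $\calM_\Delta(x_U)/\|\calM_\Delta(x_U)\|_1$ over $U\subseteq S$, with $0/0=0$. The result has total mass $q$, the fraction of subsets on which the mechanism allocates anything. If $q>0$, each of its budget-feasible multiples lies in the closure at level $\Delta/q$.

Some subsampling is unavoidable in Theorem~\ref{thm:pool}, even if a constant factor of evidence may be lost.

\begin{proposition}\label{prop:half}
For every $\delta\in(1-1/e,1]$ and $C<\infty$, there are a product law and a selection-proof e-value $\varphi$ for which no wrapper satisfies $C\,W(x_S)\ge\E[\varphi(x_J)]$ on all reports. Here $J$ keeps each element of $S$ independently with probability $\delta$.
\end{proposition}

\subsection{How much evidence survives selection?}

Suppose that the sample spaces are finite and that the null $R$ is a product law with full support. Let $H$ be any law for the report $Y=X_S$. Define $G(H)=\sup_\varphi\E_H[\log\varphi(Y)]$, where the supremum is over all selection-proof e-values. Write $H_{1/2}$ for the law of the report after each entrant is dropped independently with probability $1/2$.

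Consider a randomized rule that looks at $Y$ and highlights a subset $T\subseteq S$. Let $H_T$ be the conditional law of $X_T$ given the highlighted set $T$, and let $R_T$ be the corresponding marginal of $R$. Define
\[
\Gamma(H)=\sup\big\{\E[\mathrm{KL}(H_T\,\|\,R_T)]-I(T;Y)\big\},
\]
where $I$ denotes mutual information and the supremum is over all such rules. This is the divergence of the highlighted data, less the information used to choose them.

\begin{proposition}\label{prop:power}
Under these assumptions, $G(H_{1/2})\le\Gamma(H)\le G(H)$.
\end{proposition}

The proofs of Propositions~\ref{prop:half} and~\ref{prop:power} are in Appendix~\ref{app:proofs}.

\section{Conclusion}

Hidden trials and selective entry break the exact correspondence between valid contracts and e-values. For independent data, we have shown that an approximate correspondence remains, with losses that do not depend on the statistical model. A principal can use e-values of subsets of the results, combine them by a union bound, and nearly match any contract calibrated to the agent's full strategic problem.

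Several questions remain. The best retention fraction in Theorem~\ref{thm:pool} lies between $1/2$ and $1-1/e$, and we do not know its value. Our wrappers need not be efficiently computable. Finally, Theorem~\ref{thm:main} assumes a single kind of trial, and does not cover agents who adapt the design of each experiment to earlier hidden results.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Write $\rho=\rho(Q)$. Set $V_0=A$ and
\[
V_{j+1}(s)=\max\{A(s),\ \E_Q[V_j(s+X)]-\rho\}.
\]
By induction, the $V_j$ are measurable, monotone, bounded by $B$, and nondecreasing in $j$. By backward induction, $V_j(s)$ is the maximum of $\E_Q[A(s+X_{1:\tau})-\rho\tau]$ over stopping times $\tau\le j$. In particular, $V_j(\emptyset)=0$ by the definition of $\rho$. The limit $V$ satisfies
\[
V(s)=\max\{A(s),\ \E_Q[V(s+X)]-\rho\}.
\]
This gives every claim except equality in~\eqref{eq:drift} at $s=\emptyset$.

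If $\rho=0$, that equality follows from $V\ge0$. Otherwise, fix $\rho'\in(0,\rho)$. Some $\tau$ has $\E_Q[A(X_{1:\tau})-\rho'\tau]>0$. By truncating it and conditioning on its external randomization, we may take $\tau$ to be bounded and nonrandomized. Then $\tau\ge1$ and $\E_Q[\tau]\le B/\rho'$. Conditioning on the first trial gives
\[
\E_Q[V(X_1)]-\rho\ge\E_Q[A(X_{1:\tau})-\rho\tau]\ge-(\rho-\rho')B/\rho'.
\]
Letting $\rho'\uparrow\rho$ shows that $\E_Q[V(X_1)]\ge\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
\emph{Upper bound.} If $n^*=1$, use $r_A\le B/c$. Otherwise $n=n^*-1$ is inconspicuous, with witnesses $\mu$ and $\nu$. Given $A$, let $A'$ be the contract constructed for part~2 of Theorem~\ref{thm:main}. In the original units, it pays $B$ when a $\gamma$-wrapper $W$ reaches $2$, where $\gamma=2B/(\Delta c)$.

By~\eqref{eq:wrapper} and~\eqref{eq:lp}, $\int W\,d\nu\le1$. Hence $\nu(W\ge2)\le1/2$ and $\nu(W<2)\ge1/4$. Some $Q\in\calQ$ therefore has $Q^n(W<2)\ge1/4$, and the time $\sigma$ at which it wins the prize satisfies $\E_Q[\sigma]\ge(n+1)/4=n^*/4$. Theorem~\ref{thm:main} and~\eqref{eq:restart} give
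\[
r_A(Q)\le137\,r_{A'}(Q)\le548B/(cn^*).
\]

\emph{Lower bound.} For $n=n^*$, maximize the mass of $\nu$ over pairs $(\mu,\nu)$ satisfying $0\le\nu\le\sum_Q\mu(Q)Q^n$ and~\eqref{eq:lp}. This finite linear program has value less than $3/4$. Assign the multiplier $g(y)/k!\ge0$ to the constraint for $y\in\calX^k$. The constraints are symmetric in $y$, so we may take $g$ symmetric. Set $g=0$ on the empty dossier and on dossiers with more than $n$ entries. Strong duality gives a choice of $g$ such that
\[
\kappa+\max_{Q\in\calQ}\E_Q\big[(1-W(X_{1:n}))_+\big]<\frac34,
\]
where $W(s)=\sum_{t\subseteq s}g(t)$ and $\kappa=\sum_k\gamma^k\,\E_P[g(X_{1:k})]/k!$.

Thus $\kappa<3/4$, and $\E_Q[\min\{1,W(X_{1:n})\}]>\kappa+1/4$ for every $Q\in\calQ$. It follows that $Q^n(W\ge\kappa+1/8)\ge1/8$. Use the $\gamma$-wrapper $W/(\kappa+1/16)$ with $\alpha=(\kappa+1/16)/(\kappa+1/8)$. Since $1-\alpha>1/14$, the prize $B/7$ is permitted. An agent who runs exactly $n$ trials then has return at least $B/(56cn)$.
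\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Put $D=d^{1-1/k}$, and let $x^{(i)}$ denote $i$ copies of $x$. For $1\le i\le k$,
\[
\frac1d\sum_xg(x^{(i)})\le d^{i-1}\,\E_P[g(X_{1:i})]\le D^i\,\E_P[g(X_{1:i})].
\]
With $j=\lfloor\gamma/D\rfloor$, this gives
\[
\frac1d\sum_xW(x^{(j)})\le\sum_{i=0}^k\binom ji D^i\,\E_P[g(X_{1:i})]\le1.
\]
So some $x$ has $W(x^{(j)})\le1<1/\alpha$, and the agent $Q_x$ needs more than $\gamma/D$ trials to win. The prize is at most $\Delta c\gamma$, so this agent's return is at most $\Delta D$.

For the second claim, let $g(t)=2$ if $t$ consists of $k+1$ identical results, and let $g(t)=0$ otherwise. Condition~\eqref{eq:wrapper} holds with
\[
\gamma=\big((k+1)!\,d^k/2\big)^{1/(k+1)}\ge\frac{k+1}{4}\,d^{k/(k+1)},
\]
where we used $(k+1)!\ge((k+1)/e)^{k+1}$ and $e\sqrt2<4$. Take $\alpha=1/2$ and prize $\Delta c\gamma/2$. Every $Q_x$ wins after $k+1$ trials, which gives the stated return.
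\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Choose $n$ such that $q=1-(1-1/n)^n<\delta$. Take $k$ groups of $n$ agents with independent $\mathrm{Bernoulli}(1/n)$ data. Let $\varphi=q^{-k}$ if the report shows a one in every group, and let $\varphi=0$ otherwise. This is a selection-proof e-value.

Now form a random report by choosing one agent uniformly from each group, independently, and having each chosen agent show a one. For every $T$, the probability that $T\subseteq S$ is at most $n^{-|T|}$, which is the null probability that all agents in $T$ show ones. By~\eqref{eq:poolwrapper}, every wrapper has mean at most one on this random report. On each such report, however, $\E[\varphi(x_J)]=(\delta/q)^k$, and this exceeds $C$ for large $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
We first show that $\Gamma(H)=\sup_W\E_H[\log W(Y)]$, where $W$ ranges over wrappers. For each report $y=x_S$, the Gibbs variational formula gives
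\[
\log\sum_{T\subseteq S}g_T(x_T)=\max_{\kappa(\cdot\mid y)}\ \sum_{T\subseteq S}\kappa(T\mid y)\log\frac{g_T(x_T)}{\kappa(T\mid y)},
\]
where $\kappa(\cdot\mid y)$ ranges over distributions on subsets of $S$. Writing $\mathsf H$ for Shannon entropy, we obtain
\[
\sup_W\E_H[\log W(Y)]=\sup_\kappa\Big\{\sup_g\E[\log g_T(X_T)]+\mathsf H(T\mid Y)\Big\}.
\]
Fix $\kappa$, and let $\psi$ be the probability mass function of $(T,X_T)$. The constraint~\eqref{eq:poolwrapper} says that $g_T(x)R_T(x)$ is a subprobability mass function in $(T,x)$. By Gibbs' inequality, the inner supremum is attained at $g_T(x)=\psi(T,x)/R_T(x)$, and it equals $\E[\mathrm{KL}(H_T\|R_T)]-\mathsf H(T)$. Since $\mathsf H(T)-\mathsf H(T\mid Y)=I(T;Y)$, the identity follows.

Wrappers are selection-proof, so $\Gamma(H)\le G(H)$. Conversely, given a selection-proof e-value $\varphi$, Theorem~\ref{thm:pool} and Jensen's inequality give a wrapper with $\E_H[\log W]\ge\E_{H_{1/2}}[\log\varphi]$. Hence $\Gamma(H)\ge G(H_{1/2})$.
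\end{proof}

\end{document}
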